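\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,textwidth=160mm,textheight=235mm]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cf}{C_{\rm full}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\capa}{\operatorname{cap}}
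\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\par\smallskip\noindent}
\title{Observability Costs of Skew-Coupled Parabolic Systems\\
as the Number of Components Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the $L^1$ observability costs of
$\partial_ty=(aI_n+\varepsilon K)\Delta y$, with $K$ skew-symmetric and
output $By$, grow with the number $n$ of components. For arbitrary $B$, $K$
and $\varepsilon$, observing a set $\omega$ of positive measure instead of the
whole domain multiplies every cost by at most $\exp(Cn^{3/4})$. The exponent
$3/4$ is optimal when $\omega$ is not dense. We obtain finer results for a
scalar output under the Kalman condition, when $|\varepsilon|\norm K$ is
nonzero and below a threshold independent of $n$. Up to a factor $O(n^2)$, the
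cost of recovering the observed component lies between the optimal
Lebeau--Robbiano constants of $\omega$ at the frequencies
$(2\pm o(1))T^{-1}\tr(aI_n+\varepsilon K)^{-1}$. The full-state cost is an
explicit factorial expression times $\exp(O(\sqrt n\log n))$. This order is
exact when $\omega$ is not dense, and we identify its coefficient for open
sets with the cone property in rectangular domains. For an open space--time
set whose time projection is a finite union of intervals, the exponential rate
is given by the logarithmic capacity of that projection.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $a>0$, $T>0$ and a bounded connected Lipschitz domain
$\Omega\subset\R^d$ that is locally star-shaped \cite[Definition~4]{AEWZ}.
Given $n\ge2$, $m\ge1$, $\varepsilon\in\R$, a skew-symmetric
$K\in\R^{n\times n}$ and $B\in\R^{m\times n}$, put $A=aI_n+\varepsilon K$ and
let $y$ solve
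\begin{equation}\label{eq:system}
\begin{cases}
\partial_ty=A\Delta y&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
We write $|\cdot|$ for Euclidean norms, $\norm\cdot_2$ for $L^2(\Omega)$
norms and $\norm K$ for the operator norm. For a measurable set
$\D\subset\Omega\times(0,T)$ and a real matrix $\ell$ with $n$ columns, let
$C_\ell(\D)\in[0,\infty]$ be the best constant in
\begin{equation}\label{eq:cost}
\norm{\ell y(T)}_2\le C_\ell(\D)\int_\D|By|\,dx\,dt,
\qquad y_0\in L^2(\Omega;\R^n).
\end{equation}
Thus $\Cf=C_{I_n}$ is the cost of the whole state, and $C_B$ is the cost of
the components that are measured. For $\omega\subset\Omega$ we set
$\D_\omega=\omega\times(0,T)$.

Zhu \cite[Theorem~2.1]{Zhu} showed that, for a fixed pair $(B,K)$ satisfying
the Kalman rank condition and $|\D|>0$,
\[
\Cf(\D)\asymp|\varepsilon|^{-q},\qquad C_B(\D)\asymp1\qquad(\varepsilon\to0).
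\]
Here $q$ is the Kalman depth of the pair, which equals $n-1$ when $m=1$.
These orders do not depend on $\D$. The observation set enters only through
the implied constants, and so does most of the dependence on $n$. We ask how
the two interact: how much more does a localized sensor cost when there are
many hidden components behind it?

A short computation shows that even $C_B$ is affected. Let $m=1$ and assume
the Kalman condition. As $\varepsilon\to0$, the outputs of a Dirichlet mode
with eigenvalue $\lambda$ approximate every function $e^{-a\lambda t}p(t)$
with $p$ a polynomial of degree less than $n$. Among these functions is
\[
e^{-a\lambda t}\sum_{k<n}\frac{(a\lambda t)^k}{k!},
\]
which differs from $1$ by at most $(\sqrt e/2)^n$ on $[0,T]$ if
$\lambda\le n/(2aT)$. The hidden components can therefore hold any spatial
profile with eigenvalues up to $n/(2aT)$ almost at rest until time $T$. If
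$\omega$ is not dense, such a profile can have norm one and be of size
$e^{-c\sqrt n}$ on $\omega$ \cite{JL}. Hence
$\liminf_{\varepsilon\to0}C_B(\D_\omega)\ge e^{c\sqrt n}$ for large $n$. We
shall find the exact frequency up to which this is possible, and we shall see
that the hidden components themselves suffer a larger loss.

Rank conditions for the internal observability of coupled parabolic systems
were obtained by Ammar-Khodja et al.\ \cite{ABDG} and by Lissy and Zuazua
\cite{LZ}. Observation from measurable space--time sets is due to Apraiz et
al.\ \cite{AEWZ} for the heat equation and to Fu et al.\ \cite{FWYZ} for
\eqref{eq:system} with $n=2$. After \cite{Zhu}, Chen and Le Balc'h \cite{CLB}
treated all constant coercive diffusion matrices with constant zeroth-order
coupling. Small-time costs were studied by Seidman \cite{Seidman} in finite
dimension and by Le Balc'h and de Teresa \cite{LBT} for coupled Stokes
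systems. In these works the number of equations is fixed. We know of no
earlier sharp estimates as it tends to infinity.

For the scalar heat equation, the method of Lebeau and Robbiano \cite{LR}
turns a spectral inequality into an upper bound for the cost. Miller
\cite{Miller} made the passage quantitative, and Laurent and L\'eautaud
\cite{LL} compared the exponents involved. That method does not bound the cost
from below by the spectral constant. For systems with many components we
prove bounds in both directions.

Our results exhibit three scales. For a scalar output, weak coupling and a set
$\omega$ that is not dense, the logarithm of the price of observing $\omega$
instead of $\Omega$ has order $\sqrt n$ for the measured component and order
$\sqrt n\log n$ for the whole state. It has order $n^{3/4}$ for the worst
linear combination of components, and no system of the form
\eqref{eq:system} exceeds this order. Restricting the observation in time is
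more expensive: the price can be exponential in $n$, with a rate given by a
logarithmic capacity. The estimates are uniform over the admissible $B$, $K$
and $\varepsilon$, so they allow $n\to\infty$ with $\varepsilon$ fixed.

Section~\ref{sec:modal} states the theorems and proves the estimates for a
single mode. Section~\ref{sec:weighted} contains a weighted observability
inequality and a construction that reverses it. The theorems are proved in
Section~\ref{sec:sharp}, which ends with examples. Section~\ref{sec:control}
translates them into bounds for null controls.

\section{Spectral constants and uniform modal estimates}\label{sec:modal}

Let $0<\lambda_1<\lambda_2\le\cdots$ be the Dirichlet eigenvalues of
$-\Delta$, let $(\phi_j)$ be a real orthonormal basis of eigenfunctions, and
let $\Pi_\Lambda$ project onto the modes with $\lambda_j\le\Lambda$. Fix a
measurable set $\omega\subset\Omega$ with $|\omega|>0$. Its optimal
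Lebeau--Robbiano constant is
\[
\Sigma(\Lambda)=\max_{0\ne h\in\Ran\Pi_\Lambda}
\frac{\norm h_2}{\norm h_{L^1(\omega)}},\qquad\Lambda\ge\lambda_1 .
\]
By \cite[Theorems~3 and~5]{AEWZ},
\begin{equation}\label{eq:spectral}
\Sigma(\Lambda)\le N_0e^{N_0\sqrt\Lambda}.
\end{equation}
Given a ball $B_R$ with $R\le1$ and $B_{4R}\subset\Omega$, one constant $N_0$
serves for all $\omega$ such that $|\omega\cap B_R|$ exceeds a fixed positive
number. We also measure how well high modes can imitate $\phi_1$ on $\omega$:
\[
\mathfrak d_\eta(\Lambda)=\min\bigl\{\norm{\phi_1-h}_{L^1(\omega)}:
h\in\Ran(\Pi_\Lambda-\Pi_{\eta\Lambda})\bigr\},\qquad0<\eta<1 .
\]
The associated exponents are
\[
\kappa_+=\limsup_{\Lambda\to\infty}\frac{\log\Sigma(\Lambda)}{\sqrt\Lambda},
\qquad
\kappa_-=\sup_{0<\eta<1}\liminf_{\Lambda\to\infty}
\frac{-\log\mathfrak d_\eta(\Lambda)}{\sqrt\Lambda}.
\]
For $\eta\Lambda\ge\lambda_1$ we have
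$1/\Sigma(\Lambda)\le\mathfrak d_\eta(\Lambda)\le\norm{\phi_1}_{L^1(\Omega)}$.
Hence $0\le\kappa_-\le\kappa_+<\infty$, and the upper limit defining
$\kappa_+$ is a limit if $\kappa_-=\kappa_+$.

Let $\alpha_k=a+i\beta_k$, $1\le k\le n$, be the eigenvalues of $A$. The
numbers $\beta_k$ are real and symmetric about zero. Set
\[
\vartheta=\begin{cases}
2\tr A^{-1}=\sum_k2a/|\alpha_k|^2&\text{if }|\varepsilon|\norm K\le a/\sqrt3,\\
2n/a&\text{otherwise},
\end{cases}
\qquad\Lambda_*=\frac\vartheta T .
\]
If $3\beta^2\le a^2$, the function
$(a^2+(u+\beta)^2)^{-1}+(a^2+(u-\beta)^2)^{-1}$ is largest at $u=0$.
In both cases, therefore,
\begin{equation}\label{eq:theta}
\frac na\le\vartheta\le\frac{2n}a,\qquad
\sup_{u\in\R}\sum_{k=1}^n\frac{2a}{a^2+(u+\beta_k)^2}\le\vartheta .
\end{equation}
Our asymptotic formulas are proved under the hypothesis
\begin{equation}\label{H}
\begin{gathered}
m=1,\qquad B,BK,\ldots,BK^{n-1}\text{ are linearly independent},\\
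0<|\varepsilon|\norm K\le\min\bigl\{a/\sqrt3,\ 1/(\lambda_1T)\bigr\}.
\end{gathered}\tag{H}
\end{equation}
Under \eqref{H}, put $q=n-1$, let $\gamma>0$ be the distance from $BK^q$ to
the span of $B,\ldots,BK^{q-1}$, and set
\[
\Gamma_\lambda=\frac{q!}{\gamma\,(|\varepsilon|\lambda)^q},\qquad
\Gamma=\Gamma_{\lambda_1}.
\]

Positive constants $c,C$ may depend on $\Omega$, $a$, $T$, the observation set
and fixed parameters such as $\delta,\eta,\kappa$. They never depend on
$n,m,K,B,\varepsilon,\ell$. The expressions ``$n$ large'' and $o(1)$ refer to
$n\to\infty$ and are uniform in the same sense.

The first theorem identifies the cost of the measured component.

\begin{theorem}\label{thm:observed}
Assume \eqref{H} and let $0<\delta<1$. For $n$ large,
\[
\frac1{2T}\,\Sigma\bigl((1-\delta)\Lambda_*\bigr)\le C_B(\D_\omega)
\le Cn^2\,\Sigma\bigl((1+\delta)\Lambda_*\bigr),
\qquad\Lambda_*=\frac2T\tr(aI_n+\varepsilon K)^{-1}.
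\]
\end{theorem}

For the whole state, the spectral exponent acquires a factor
$(\log n)/2\pi$.

\begin{theorem}\label{thm:full}
Assume \eqref{H}. Then
\[
\bigl(\kappa_--o(1)\bigr)\sqrt{\Lambda_*}\,\frac{\log n}{2\pi}
\le\log\frac{\Cf(\D_\omega)}{\Gamma\,(4/T)^q}
\le\bigl(\kappa_++o(1)\bigr)\sqrt{\Lambda_*}\,\frac{\log n}{2\pi}.
\]
\end{theorem}

The upper bounds in the next two theorems need no rank condition and no
restriction on the coupling.

\begin{theorem}\label{thm:universal}
\textup{(i)} For all $n,m,K,B,\varepsilon$ and $\ell$,
\[
C_\ell(\D_\omega)\le e^{Cn^{3/4}}C_\ell(\D_\Omega).
\]
\textup{(ii)} Assume \eqref{H}, suppose that $\omega$ is not dense in
$\Omega$, and let $\ell=Be^{\varepsilon\lambda_1TK}$. For $n$ large,
$C_\ell(\D_\omega)\ge e^{cn^{3/4}}$ and $C_\ell(\D_\Omega)\le e^{C\sqrt n}$.
\end{theorem}

\begin{theorem}\label{thm:capacity}
Let $\D\subset\Omega\times(0,T)$ be measurable with $|\D|>0$.

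\textup{(i)} For all $n,m,K,B,\varepsilon$ and $\ell$, one has
$C_\ell(\D)\le e^{Cn}C_\ell(\D_\Omega)$.

\textup{(ii)} Suppose that $\D$ is open and that its projection $E$ on the
time axis is a finite union of intervals. There is
$\varepsilon_*=\varepsilon_*(\Omega,T,\D)>0$ such that, under \eqref{H} and
$|\varepsilon|\norm K\le\varepsilon_*$,
\[
\Cf(\D)=\Gamma\,\capa(\overline E)^{-q}e^{o(n)},
\]
where $\capa$ is the logarithmic capacity.
\end{theorem}

\begin{remark}
Proposition~\ref{prop:kappa} shows that $\kappa_->0$ whenever $\omega$ is not
dense. In that case $\log C_B(\D_\omega)\asymp\sqrt n$, and the logarithm in
Theorem~\ref{thm:full} has exact order $\sqrt n\log n$. It also shows that
$\kappa_-=\kappa_+$ for open sets with the cone property in a rectangular
domain. We do not know whether equality holds on other domains, where
Theorem~\ref{thm:full} only brackets the coefficient.
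\end{remark}

We now turn to single modes. Write
\[
y(t)=\sum_jv_j(t)\phi_j,\qquad v_j(t)=e^{-\lambda_jtA}v_j(0),\qquad
f=By=\sum_jf_j(t)\phi_j .
\]
Each component of $f_j$ lies in $V_{\lambda_j}$, where $V_\lambda$ is the
complex span of the functions $e^{-\lambda\alpha_kt}$. By Minkowski's
inequality, \eqref{eq:cost} holds with the same constant for complex data, and
$\Sigma$ is unchanged for $\C^m$-valued functions. We use complex solutions
freely. A bound $|F(t)|\le C\int|F|$ on $V_{\lambda_j}$ passes to the vector
$f_j$ by testing against a unit vector.

Let $u_1,\ldots,u_n$ be orthonormal eigenvectors of $A$. Under \eqref{H}, the
$\beta_k$ are distinct and $Bu_k\ne0$. In that case every finite family
$f_j\in V_{\lambda_j}$ is the output of exactly one solution.

\begin{lemma}\label{lem:hardy}
\textup{(i)} If $F$ is a linear combination of finitely many functions
$e^{-z_kt}$ with $\re z_k>0$, then
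$|F(t)|^2\le2\bigl(\sum_k\re z_k\bigr)\int_t^\infty|F|^2$ for all $t\in\R$.

\textup{(ii)} Let $F(t)=\sum_{k=1}^nc_ke^{-(\mu+i\xi_k)t}$, with $\mu>0$ and
$\xi_k\in\R$. If $t\ge0$ and $0\le\sigma<\mu$, or if $t\le0$ and $\sigma>\mu$,
then
\begin{equation}\label{eq:hardy}
|F(t)|\le4n\mu\,e^{\Psi(\sigma)-\sigma t}\int_0^\infty|F|,\qquad
\Psi(\sigma)=\sup_{u\in\R}\sum_{k=1}^n
\frac{2\mu\sigma}{(\mu-\sigma)^2+(u+\xi_k)^2}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Give the span the inner product of $L^2(0,\infty)$, and let $D=d/dt$ act
on it. Then $|F(0)|^2=\langle-(D+D^*)F,F\rangle$. The operator $-(D+D^*)$ is
nonnegative, so its norm is at most its trace, which is at most
$2\sum\re z_k$. A translation gives the result for every $t$.

(ii) The Laplace transform of $F$ is
$\widehat F(z)=P(z)/\prod(z+\mu+i\xi_k)$ with $\deg P<n$. The function
$G(z)=P(z)/\prod(z-\mu+i\xi_k)$ belongs to the Hardy space $H^2$ of the left
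half-plane, and $|G|=|\widehat F|$ on the imaginary axis. For
$z=-\sigma+iu$,
\[
|\widehat F(z)|^2=|G(z)|^2\prod_k
\Bigl(1+\frac{4\mu\sigma}{(\mu-\sigma)^2+(u+\xi_k)^2}\Bigr)
\le e^{2\Psi(\sigma)}|G(z)|^2 .
\]
Up to sign, $\widehat F(-\sigma+iu)$ is the Fourier transform of
$e^{\sigma s}F(s)\ind_J(s)$, where $J=(0,\infty)$ if $\sigma<\mu$ and
$J=(-\infty,0)$ if $\sigma>\mu$. Plancherel's theorem gives
$\norm{e^{\sigma s}F}_{L^2(J)}\le e^{\Psi(\sigma)}\norm F_{L^2(0,\infty)}$.
In both cases,
\[
\norm F_{L^2(t,\infty)}\le2e^{\Psi(\sigma)-\sigma t}\norm F_{L^2(0,\infty)} .
\]
By (i), $|F(s)|\le\sqrt{2n\mu}\norm F_{L^2(s,\infty)}$ for all $s$. This also
implies $\norm F_{L^2(0,\infty)}\le\sqrt{2n\mu}\norm F_{L^1(0,\infty)}$. The
three inequalities give \eqref{eq:hardy}.
\end{proof}

Part (i) of the next proposition says that a mode cannot resist dissipation
beyond time $\vartheta/\lambda$. For polynomials with an exponential weight,
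this is the principle of Mhaskar and Saff \cite{MS}. Estimates like part (ii)
are known: see K\'os \cite{Kos} for $s=0$ and Zhang \cite{Zhang} for the rate
$e^{Cn\sqrt s}$. We derive the $L^1$ form that we need.

\begin{proposition}\label{prop:lifetime}
\textup{(i)} For $0<\delta<1$ there are $c>0$ and $\theta\in(0,1)$ such that,
for $n$ large,
\begin{equation}\label{eq:lifetime}
|F(t)|\le\frac{e^{-c\lambda t}}t\int_{\theta t}^t|F|
\qquad\text{if }F\in V_\lambda\text{ and }\lambda t\ge(1+\delta)\vartheta .
\end{equation}
\textup{(ii)} Let $g(t)=\sum_{k=1}^nc_ke^{i\xi_kt}$ with $\xi_k\in\R$. If $t$
lies outside the interior of an interval $J$, at distance $s|J|$ from it, and
$0\le s\le1$, then
\begin{equation}\label{eq:extrapolation}
|g(t)|\le\frac{128n^2}{|J|}\,e^{36n\sqrt s}\int_J|g| .
\end{equation}
In particular,
\begin{equation}\label{eq:nikolskii}
|F(t)|\le\frac{128n^2}r\int_{t-r}^t|F|\qquad(F\in V_\lambda,\ \lambda,r>0).
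\end{equation}
\end{proposition}

\begin{proof}
(i) By scaling, let $\lambda=1$. Define $\eta$ by $(1-\eta)^{-3}=1+\delta/2$
and use \eqref{eq:hardy} with $\mu=a$ and $\sigma=\eta a$. If
$s\ge(1+\delta/2)\vartheta$, then \eqref{eq:theta} gives
$\Psi(\sigma)\le\sigma\vartheta(1-\eta)^{-2}\le(1-\eta)\sigma s$. Hence
\[
|F(s)|\le4an\,e^{-a\eta^2s}\int_0^\infty|F| .
\]
Since $s\ge n/a$, integration gives
$\int_s^\infty|F|\le\frac12\int_0^\infty|F|$ for $n$ large. Thus
$|F(s)|\le8an\,e^{-a\eta^2s}\int_0^s|F|$. Define $\theta$ by
$(1-\theta)(1+\delta)=1+\delta/2$, and apply the last inequality to
$F(\theta t+\cdot)$ with $s=(1-\theta)t$. As $n\le at$, we obtain
\eqref{eq:lifetime} with $c=a\eta^2(1-\theta)/2$.

(ii) After an affine change of variable, $J=(0,1)$ and $t=-s$. Let
$F=e^{-\mu t}g$ with $\mu=16n$. Since $\Psi(\mu/2)\le4n$, \eqref{eq:hardy}
gives $\int_1^\infty|F|\le8ne^{-4n}\int_0^\infty|F|$. Hence
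$\int_0^\infty|F|\le2\int_0^1|g|$. For $s>0$, take $\sigma=2\mu/\sqrt s$. Then
$\Psi(\sigma)\le8n\mu/\sigma=4n\sqrt s$ and $\sigma s=32n\sqrt s$. Since
$|g(-s)|\le|F(-s)|$, \eqref{eq:extrapolation} follows, and it extends to $s=0$
by continuity. That case implies \eqref{eq:nikolskii} because
$e^{-a\lambda t}$ is decreasing.
\end{proof}

Before time $\vartheta/\lambda$, in contrast, a mode can follow a prescribed
slowly varying signal.

\begin{proposition}\label{prop:imitate}
Assume \eqref{H} and let $0<\eta\le1/2$. There are $b,c>0$ and, for $n$ large,
a nonincreasing function $X:[0,\infty)\to[0,1]$ with
\begin{equation}\label{eq:cutoff}
1-X(u)\le e^{-cn}\qquad(0\le u\le1-\eta)
\end{equation}
and with the following property. Let $\lambda,\tau>0$ satisfy
$\eta\vartheta\le\lambda\tau\le(1-\eta)\vartheta$, and let $G$ be entire with
$|G(z)|\le e^{bn(1+|z|/\tau)}$. Then some $F\in V_\lambda$ satisfies
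\[
\sup_{t\ge0}|F(t)-X(t/\tau)G(t)|\le e^{-cn}.
\]
\end{proposition}

\begin{proof}
By scaling, let $\tau=1$.

\step{Step 1. Approximation of one exponential.}
Let $\re z>0$, and let $r_z$ be $e^{-zt}$ minus its orthogonal projection on
$V_\lambda$ in $L^2(0,\infty)$. The classical M\"untz--Sz\'asz distance
formula, which follows from Cauchy's determinant, reads
\[
\norm{r_z}_{L^2(0,\infty)}^2
=\frac1{2\re z}\prod_k\Bigl|\frac{z-\lambda\alpha_k}{z+\lambda\bar\alpha_k}\Bigr|^2
=\frac1{2\re z}\prod_k\Bigl(1-\frac{4a\lambda\re z}{|z+\lambda\bar\alpha_k|^2}\Bigr).
\]
We have $|z+\lambda\bar\alpha_k|\le\lambda|\alpha_k|(1+|z|/(a\lambda))$ and
$\vartheta=\sum2a/|\alpha_k|^2$. With Lemma~\ref{lem:hardy}(i), this gives
\begin{equation}\label{eq:rz}
\sup_{t\ge0}|r_z(t)|\le\Bigl(1+\frac{na\lambda}{\re z}\Bigr)^{1/2}
\exp\Bigl(-\frac{\vartheta\re z}{\lambda\,(1+|z|/(a\lambda))^2}\Bigr).
\end{equation}

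\step{Step 2. Superposition.}
Choose $\rho\in(0,1/4)$ so small that
\[
\frac{1-2\rho}{(1-\eta)(1+6\rho/\eta)^2}\ge1+3\rho .
\]
Put $N=\lceil\rho n\rceil$, $b=\rho^3$ and
\[
X(t)=e^{-Nt}\sum_{k<N}\frac{(Nt)^k}{k!}
=\frac1{2\pi i}\oint_{|w|=1-\rho}\frac{e^{-N(1-w)t}}{(1-w)w^N}\,dw .
\]
Then $X$ decreases from $1$ to $0$. The Poisson tail bound
$1-X(u)\le(ue^{1-u})^N$, $u\le1$, gives \eqref{eq:cutoff}. Since
$|G(z)|\le e^{\rho^2N(1+|z|)}$, the Borel transform $\widehat G$ satisfies
\[
G(t)=\frac1{2\pi i}\oint_{|\zeta|=2\rho^2N}\widehat G(\zeta)e^{\zeta t}\,d\zeta,
\qquad|\widehat G(\zeta)|\le\frac{e^{\rho^2N}}{\rho^2N}\ \text{ on the contour}.
\]
Multiply the two formulas and use $(1-\rho)^{-1}\le e^{\rho+\rho^2}$. We
obtain $X(t)G(t)=\int e^{-zt}\,d\nu(z)$, where $\nu$ has total variation at
most $2\rho^{-1}e^{\rho(1+2\rho)N}$ and is supported in
\[
\re z\ge\rho(1-2\rho)N,\qquad|z|\le3N .
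\]
Now $\vartheta/\lambda\ge1/(1-\eta)$, $\eta n\le a\lambda\le2n$, and
$N\le2\rho n$ for $n$ large. On the support of $\nu$, \eqref{eq:rz} therefore
gives $\sup|r_z|\le C\sqrt n\,e^{-\rho(1+3\rho)N}$. The function
$F=\int(e^{-zt}-r_z)\,d\nu(z)$ belongs to $V_\lambda$ and differs from $XG$ by
at most $C\sqrt n\,e^{-\rho^2N}$.
\end{proof}

Finally, we compare the outputs of a low mode with polynomials. Let
$\mathcal P$ be the set of monic polynomials of degree $q$ with simple zeros,
all in $[0,T]$. For a bounded measurable weight $w\ge0$ that is not zero
almost everywhere, put
\[
\mm(w)=\inf_{p\in\mathcal P}\int_0^Tw|p|\,dt>0 .
\]
Allowing multiple zeros does not change this infimum. The comparison uses the
Harish-Chandra--Itzykson--Zuber integral \cite{HC,IZ}. Its use for bounding
generalized Vandermonde determinants appears in Khare and Tao \cite{KT}.

\begin{proposition}\label{prop:polynomial}
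Assume \eqref{H}, and let $\lambda>0$ satisfy $|\varepsilon|\norm K\lambda T\le1$.

\textup{(i)} For each $p\in\mathcal P$ there is $v^p\in\C^n$ with
$\frac56\Gamma_\lambda\le|v^p|\le\Gamma_\lambda$ such that
$g_p(z)=Be^{-\varepsilon\lambda zK}v^p$ satisfies
\[
|g_p(z)|\le|p(z)|e^{|\operatorname{Im}z|/T}\quad(z\in\C),\qquad
|g_p(t)|\ge\tfrac56|p(t)|\quad(0\le t\le T).
\]
\textup{(ii)} For every weight $w$ as above and every $v\in\C^n$,
\begin{equation}\label{eq:modal}
|e^{-\lambda TA}v|\le\frac{2n\Gamma_\lambda}{\mm(w)}
\int_0^Tw(t)\,|Be^{-\lambda tA}v|\,dt .
\end{equation}
\end{proposition}

\begin{proof}
\step{Step 1. A determinant bound.}
For $x,t\in\C^k$, let $\mathcal V(x)=\prod_{j<l}(x_l-x_j)$. The
Harish-Chandra--Itzykson--Zuber formula is
\begin{equation}\label{eq:hciz}
\det\bigl(e^{ix_lt_j}\bigr)_{j,l}
=\frac{i^{k(k-1)/2}\,\mathcal V(x)\mathcal V(t)}{1!\,2!\cdots(k-1)!}\,
\mathcal I_k(x,t),\qquad\mathcal I_k(x,t)=\mathbb E\,e^{iZ},
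\end{equation}
where $Z=\tr\bigl(\diag(x)U\diag(t)U^*\bigr)$ and $U$ is a Haar-distributed
unitary matrix. Let $x\in[-1/T,1/T]^k$ and $t\in[0,T]^k$ have means $\bar x$
and $\bar t$. For $k\ge2$, Schur orthogonality gives
\[
\operatorname{Var}Z=\frac{\sum(x_l-\bar x)^2\sum(t_j-\bar t)^2}{k^2-1}
\le\frac{k^2}{4(k^2-1)}\le\frac13 .
\]
For $k=1$, $Z$ is constant. Since
$|\mathcal I_k|\ge\mathbb E\cos(Z-\mathbb EZ)$, we get
\begin{equation}\label{eq:Ibound}
5/6\le|\mathcal I_k(x,t)|\le1 .
\end{equation}

\step{Step 2. Outputs with prescribed zeros.}
Put $\xi_k=-\lambda\beta_k\in[-1/T,1/T]$ and
$D_k=q!/\prod_{l\ne k}|\xi_k-\xi_l|$. By the formula for divided differences,
the vector
\[
v^\circ=\sum_k\frac{u_k}{Bu_k\prod_{l\ne k}i(\beta_k-\beta_l)}
\]
satisfies $B(\varepsilon K)^rv^\circ=0$ for $r<q$ and
$B(\varepsilon K)^qv^\circ=1$. Hence $|v^\circ|=1/(\gamma|\varepsilon|^q)$,
that is, $\sum_kD_k^2/|Bu_k|^2=\Gamma_\lambda^2$.

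Let $p\in\mathcal P$ have zeros $t'=(t_1,\ldots,t_q)$, and define
$g_p(z)=p(z)\,\mathcal I_n(\xi,(t',z))$. Expand the determinant in
\eqref{eq:hciz} along its last row and apply \eqref{eq:hciz} to the minors.
This gives
\[
g_p(z)=\sum_kc_ke^{i\xi_kz},\qquad
|c_k|=D_k\,\bigl|\mathcal I_q\bigl((\xi_l)_{l\ne k},t'\bigr)\bigr| .
\]
Take $v^p=\sum_kc_ku_k/Bu_k$. The coefficient of $z$ in $Z$ lies in
$[-1/T,1/T]$, which gives the upper bound for $g_p$. The other bounds in (i)
follow from \eqref{eq:Ibound}.

\step{Step 3. Interpolation and averaging over the nodes.}
Let $g(t)=Be^{-\varepsilon\lambda tK}v$. For distinct
$t_1,\ldots,t_n\in[0,T]$, put $p_j(t)=\prod_{l\ne j}(t-t_l)$. The function
$g_{p_j}$ vanishes at $t_l$ exactly when $l\ne j$. So the vectors $v^{p_j}$
form a basis, and
\[
v=\sum_j\frac{g(t_j)}{g_{p_j}(t_j)}\,v^{p_j},\qquad
|v|\le\frac65\Gamma_\lambda\sum_j\frac{|g(t_j)|}{|p_j(t_j)|}.
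\]
Set $Y_k=\int_{[0,T]^k}|\mathcal V(t)|\prod_lw(t_l)\,dt>0$. Multiplying by
$|\mathcal V(t)|\prod_lw(t_l)$ and integrating, we get
$|v|Y_n\le\frac65n\Gamma_\lambda Y_q\int_0^Tw|g|$. Integration in the last
variable shows that $Y_n\ge\mm(w)Y_q$. Since
$|e^{-\lambda TA}v|=e^{-a\lambda T}|v|$ and
$e^{-a\lambda T}|g(t)|\le|Be^{-\lambda tA}v|$, \eqref{eq:modal} follows.
\end{proof}

From now on, $v^p$ and $g_p$ refer to $\lambda=\lambda_1$.

\section{Weighted observability and its converse}\label{sec:weighted}

This section shows that, at time $t$, the sensor loses the spectral constant
at frequency about $\vartheta/t$. We first split the output into low and high
frequencies, as in \cite{LR,Miller}. The argument involves only the output
$f$, so the conditioning of $(B,K)$ plays no role. Let $\D_t$ denote the
section of $\D$ at time $t$.

\begin{lemma}\label{lem:absorb}
Let $\E\subset(0,T)$ be measurable. Let $S$ be nondecreasing, with
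$S(\Lambda)\le N_0e^{N_0\sqrt\Lambda}$ and
$\norm h_2\le S(\Lambda)\norm h_{L^1(\D_t)}$ for $t\in\E$ and
$h\in\Ran\Pi_\Lambda$. Suppose that $c>0$, $0<\theta<1$, $L\ge n/a$, and
\[
|F(t)|\le\frac{e^{-c\lambda t}}t\int_{\E\cap(\theta t,t)}|F|
\qquad(t\in\E,\ \lambda t\ge L,\ F\in V_\lambda).
\]
Put $M_0=2N_0/(c\theta)$ and $\Lambda(t)=\max\{L/t,M_0^2/t^2\}$. Then, for $n$
large, every solution satisfies
\[
\int_\E\frac{\norm{f(t)}_2}{S(\Lambda(t))}\,dt\le2\int_\D|f|\,dx\,dt .
\]
\end{lemma}

\begin{proof}
Let $H(t)=\norm{f(t)}_2$ and $R(t)=\norm{(I-\Pi_{\Lambda(t)})f(t)}_2$. For $n$
large, $\Lambda(t)\ge\lambda_1$, so $S(\Lambda(t))\ge|\Omega|^{-1/2}$. The
spectral inequality for $\Pi_{\Lambda(t)}f(t)$ gives
\begin{equation}\label{eq:split}
\frac{H(t)}{S(\Lambda(t))}\le\norm{f(t)}_{L^1(\D_t)}+2|\Omega|^{1/2}R(t),
\qquad t\in\E .
\end{equation}
By the hypothesis on $V_\lambda$ and Minkowski's inequality,
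$R(t)\le t^{-1}e^{-ct\Lambda(t)}\int_{\E\cap(\theta t,t)}H$. For
$\theta t<s<t$,
\[
t\Lambda(t)\ge\theta s\Lambda(s)\ge\frac\theta2\bigl(L+M_0\sqrt{\Lambda(s)}\bigr),
\qquad\text{so}\qquad
e^{-ct\Lambda(t)}\le\frac{N_0e^{-c\theta L/2}}{S(\Lambda(s))}.
\]
Fubini's theorem now yields
\[
\int_\E R\le N_0e^{-c\theta n/(2a)}\log\frac1\theta
\int_\E\frac{H(s)}{S(\Lambda(s))}\,ds .
\]
The last integral is finite because $H$ is bounded. Integrate
\eqref{eq:split} over $\E$ and absorb this term on the left.
\end{proof}

Let $M_\ell\in[0,\infty]$ be the best constant in
\[
|\ell e^{-\lambda_1TA}v|\le M_\ell\int_0^T|Be^{-\lambda_1tA}v|\,dt,
\qquad v\in\C^n .
\]
The data $y_0=v\phi_1$ show that
\begin{equation}\label{eq:Ml}
M_\ell\le\norm{\phi_1}_{L^1(\Omega)}C_\ell(\D_\Omega).
\end{equation}
Every mode is a time-rescaled copy of the first. If $M_\ell<\infty$ and
$T\lambda_1/\lambda_j\le s\le T$, the choice $v=v_j(s-T\lambda_1/\lambda_j)$
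gives
\begin{equation}\label{eq:window}
|\ell v_j(s)|\le TM_\ell\sup_{[s-T\lambda_1/\lambda_j,\,s]}|f_j| .
\end{equation}

\begin{proposition}\label{prop:weighted}
Let $0<\delta<1$, $0<T_1<T$ and $t_0=n^{-1/2}$. For $n$ large, every solution
satisfies
\begin{align}
\int_{t_0}^T\frac{\norm{f(t)}_2}{\Sigma((1+\delta)\vartheta/t)}\,dt
&\le2\int_{\D_\omega}|f|,\label{eq:weighted}\\
\int_{T_1}^T\norm{f(t)}_2\,dt&\le e^{C\sqrt n}\int_{\D_\omega}|f|.\label{eq:late}
\end{align}
If $M_\ell<\infty$, it also satisfies
\begin{equation}\label{eq:higher}
\norm{\ell y(T)}_2\le|\ell v_1(T)|+e^{C\sqrt n}M_\ell\int_{\D_\omega}|f| .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:lifetime}, Lemma~\ref{lem:absorb} applies with $\E=(0,T)$,
$S=\Sigma$ and $L=(1+\delta)\vartheta$. For $t\ge t_0$ and $n$ large,
$\Lambda(t)=L/t$. This proves \eqref{eq:weighted}, and \eqref{eq:late} follows
from \eqref{eq:spectral}. Now take $2T_1=T(1-\lambda_1/\lambda_2)$. By
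\eqref{eq:window} and \eqref{eq:nikolskii},
\[
|\ell v_j(T)|\le Cn^2M_\ell\int_{T_1}^T|f_j|,\qquad j\ge2 .
\]
Minkowski's inequality and \eqref{eq:late} give \eqref{eq:higher}.
\end{proof}

The weight in \eqref{eq:weighted} degenerates at early times, and this loss is
real. We now use the high modes, while they are still alive, to hide the first
mode from the sensor. For $\kappa\ge0$, put
\[
W_\kappa(t)=\exp\Bigl(-\kappa\sqrt{\frac\vartheta{\max\{t,t_*\}}}\,\Bigr),
\qquad t_*=n^{-2/3}.
\]
Note that $e^{-Cn^{5/6}}\le W_\kappa\le1$.

\begin{proposition}\label{prop:mask}
Assume \eqref{H}, and let $\kappa=0$ or $0<\kappa<\kappa_-$. For $n$ large and
every $p\in\mathcal P$, there is a solution with $v_1(0)=v^p$ and
\[
\int_{\D_\omega}|f|\le e^{C\sqrt n}\int_0^TW_\kappa|p|\,dt .
\]
\end{proposition}

\begin{proof}
The first mode has output $f_1(t)=e^{-a\lambda_1t}g_p(t)$, and $|f_1|\le|p|$
on $[0,T]$. If $\kappa=0$, take $y_0=v^p\phi_1$. Suppose that $\kappa>0$.

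\step{Step 1. Choice of the correctors.}
Fix $\kappa<\kappa'<\kappa_-$. There is $\eta_0\in(0,1)$ with
$\mathfrak d_{\eta_0}(\Lambda)\le e^{-\kappa'\sqrt\Lambda}$ for large
$\Lambda$. Choose $\eta\le\eta_0/4$ with $\kappa'(1-\eta)^{3/2}\ge\kappa$, and
take $b$ and $X$ from Proposition~\ref{prop:imitate}. For $k\ge0$, put
\[
\tau_k=\frac{b^2T}4(1-\eta)^k,\qquad\Lambda_k=\frac{(1-\eta)\vartheta}{\tau_k},
\]
and let $k_*$ be the first index with $\tau_{k_*}\le t_*$. Then
$k_*\le C\log n$, and $cn\le\Lambda_k\le Cn^{5/3}$ for $k\le k_*$. For these
$k$, choose
\[
h_k=\sum_{\eta_0\Lambda_k<\lambda_j\le\Lambda_k}h_{kj}\phi_j,\qquad
\norm{\phi_1-h_k}_{L^1(\omega)}\le e^{-\kappa'\sqrt{\Lambda_k}} .
\]
For $n$ large, no $h_k$ contains $\phi_1$. By \eqref{eq:spectral},
$\norm{h_k}_2\le e^{Cn^{5/6}}$. Set $X_k(t)=X(t/\tau_k)$ for $k\le k_*$,
$X_{k_*+1}=0$, and $\chi_k=X_k-X_{k+1}\ge0$. The target output is
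\[
f^\circ=f_1\Bigl(\phi_1-\sum_{k\le k_*}\chi_kh_k\Bigr)
=f_1\Bigl((1-X_0)\phi_1+\sum_{k\le k_*}\chi_k(\phi_1-h_k)\Bigr).
\]

\step{Step 2. Size of the target on $\omega$.}
Let $k<k_*$. If $t\le(1-\eta)\tau_{k+1}$, then $\chi_k(t)\le e^{-cn}$ by
\eqref{eq:cutoff}. Otherwise $\Lambda_k\ge(1-\eta)^3\vartheta/t$. Moreover,
$\Lambda_{k_*}\ge(1-\eta)\vartheta/t_*$. Hence, for all $k\le k_*$,
\[
\chi_k(t)e^{-\kappa'\sqrt{\Lambda_k}}\le\chi_k(t)W_\kappa(t)+e^{-cn}.
\]
Likewise $1-X_0(t)\le e^{-cn}$ for $t\le(1-\eta)\tau_0$, while
$W_\kappa(t)\ge e^{-C\sqrt n}$ for larger $t$. Since $\sum\chi_k\le1$ and
$W_\kappa\ge e^{-Cn^{5/6}}$, we obtain
\begin{equation}\label{eq:target}
\norm{f^\circ(t)}_{L^1(\omega)}\le e^{C\sqrt n}W_\kappa(t)|p(t)|,
\qquad0\le t\le T .
\end{equation}

\step{Step 3. Realization by a solution.}
Let $P=\max_{[0,T]}|p|$. The Bernstein--Walsh inequality
\cite[Section~5.5]{Ransford} gives $|p(z)|\le Pe^{2q\sqrt{|z|/T}}$ on $\C$.
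For $\tau\le\tau_0$,
\[
2q\sqrt{|z|/T}\le q\sqrt{\tau/T}\,(1+|z|/\tau)\le\tfrac12bn(1+|z|/\tau).
\]
So for $n$ large, $G=f_1/P$ satisfies the growth condition of
Proposition~\ref{prop:imitate} for all $\tau\le\tau_0$. If
$\eta_0\Lambda_k<\lambda_j\le\Lambda_k$, both $\lambda_j\tau_k$ and
$\lambda_j\tau_{k+1}$ lie in $[\eta\vartheta,(1-\eta)\vartheta]$. Hence there
are $F_{kj}\in V_{\lambda_j}$ with $|F_{kj}-\chi_kf_1|\le2Pe^{-cn}$ on
$[0,T]$. The function
\[
f=f_1\phi_1-\sum_{k,j}h_{kj}F_{kj}\phi_j
\]
is the output of a solution with $v_1(0)=v^p$, and
\[
\norm{f(t)-f^\circ(t)}_2\le2Pe^{-cn}\sum_k\norm{h_k}_2\le Pe^{-cn/2}.
\]
Nikolskii's inequality for polynomials gives
$P\le Cn^2\int_0^T|p|\le e^{Cn^{5/6}}\int_0^TW_\kappa|p|$. Together with
\eqref{eq:target}, this proves the proposition.
\end{proof}

\section{Sharp costs and examples}\label{sec:sharp}

We prove the four theorems in order, and then evaluate the exponents
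$\kappa_\pm$.

\begin{proof}[Proof of Theorem~\ref{thm:observed}]
Choose $\eta>0$ with $(1+\eta)/(1-\eta)\le1+\delta$. By \eqref{eq:nikolskii},
Minkowski's inequality and \eqref{eq:weighted} with $\eta$ in place of
$\delta$,
\[
\norm{f(T)}_2\le Cn^2\int_{(1-\eta)T}^T\norm{f(t)}_2\,dt
\le Cn^2\,\Sigma\bigl((1+\delta)\Lambda_*\bigr)\int_{\D_\omega}|f| .
\]

For the lower bound, let $\Lambda=(1-\delta)\Lambda_*$. Choose
$h=\sum_{\lambda_j\le\Lambda}h_j\phi_j$ with $\norm h_2=1$ and
$\norm h_{L^1(\omega)}=1/\Sigma(\Lambda)$. For each $\lambda_j\le\Lambda$,
apply Proposition~\ref{prop:imitate} with $\eta=\delta/2$, $G=1$ and
$\tau=(1-\eta)\vartheta/\lambda_j$. Since $T/\tau\le1-\eta$, we get
$F_j\in V_{\lambda_j}$ with $|F_j-1|\le2e^{-cn}$ on $[0,T]$. The output
$f=\sum h_jF_j\phi_j$ satisfies $\norm{f(t)-h}_2\le2e^{-cn}$ on $[0,T]$. Thus
\[
C_B(\D_\omega)\ge
\frac{1-2e^{-cn}}{T\bigl(\Sigma(\Lambda)^{-1}+2|\omega|^{1/2}e^{-cn}\bigr)} .
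\]
Since $\Sigma(\Lambda)\le e^{C\sqrt n}$, this is at least
$\Sigma(\Lambda)/(2T)$ for $n$ large.
\end{proof}

The full-state cost leads to a weighted Chebyshev problem. We use Szeg\H o's
classical lower bound. Let $E'\subset[0,T]$ be a finite union of nondegenerate
compact intervals, with equilibrium measure $\nu$ and density $\nu'$.
Frostman's theorem \cite[Section~3.3]{Ransford} gives
$\int\log|p|\,d\nu\ge q\log\capa(E')$ for $p\in\mathcal P$. By Jensen's
inequality,
\begin{equation}\label{eq:szego}
\mm(w\ind_{E'})\ge\capa(E')^q\exp\int\log\frac w{\nu'}\,d\nu .
\end{equation}
The integral $\int\log\nu'\,d\nu$ is finite, since $\nu'$ has only inverse
square-root singularities.

\begin{lemma}\label{lem:chebyshev}
Let $\kappa\ge0$ and $t_0=n^{-1/2}$. For $w=W_\kappa$ and for
$w=W_\kappa\ind_{[t_0,T]}$,
\[
\log\mm(w)=q\log\frac T4-\bigl(\kappa+o(1)\bigr)\sqrt{\Lambda_*}\,\frac{\log n}{2\pi}.
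\]
\end{lemma}

\begin{proof}
Put $R=\kappa\sqrt\vartheta$, so that $R/\sqrt T=\kappa\sqrt{\Lambda_*}$. It
suffices to prove the lower bound for the smaller weight and the upper bound
for the larger one.

\step{Step 1. Lower bound.}
The interval $E'=[t_0,T]$ has capacity $(T-t_0)/4$, and $\nu$ is its arcsine
measure. Hence $\int\log\nu'\,d\nu\le C$ and
\[
\int t^{-1/2}\,d\nu=\frac1\pi\int_{t_0}^T\frac{dt}{\sqrt{t(t-t_0)(T-t)}}
=\frac{\log(1/t_0)}{\pi\sqrt T}+O(1).
\]
As $qt_0\le\sqrt n$, \eqref{eq:szego} gives
\[
\log\mm(W_\kappa\ind_{E'})\ge q\log\frac T4-\frac{R\log n}{2\pi\sqrt T}-C\sqrt n .
\]

\step{Step 2. Upper bound.}
For $0\le s<T$, let $P_{r,s}$ be the Chebyshev polynomial of degree $r$ for
$[s,T]$, with maximum modulus one there. Its leading coefficient is at least
$\frac12(4/T)^re^{rs/T}$, and
\[
\log|P_{r,s}(t)|\le2r\sqrt{(s-t)_+/(T-s)},\qquad0\le t\le T .
\]
If $\kappa=0$, use $P_{q,0}$. Otherwise fix $0<\eta<1$ and set
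\[
b=\frac{R\sqrt{(1-\eta)T}}\pi,\qquad s_k=\eta T(1-\eta)^k,\qquad
r_k=\Bigl\lfloor\int_{s_k}^{s_{k-1}}\frac{b\,ds}{s^2}\Bigr\rfloor
=\Bigl\lfloor\frac{b\eta}{s_k}\Bigr\rfloor .
\]
Let $k_*$ be the last index with $s_{k_*}\ge b/q$. Then
$s_{k_*}\asymp n^{-1/2}$, so $k_*=\log n/(2|\log(1-\eta)|)+O(1)$. Also
$r_0:=q-\sum_{k=1}^{k_*}r_k\ge q-b/s_{k_*}\ge0$. The polynomial
\[
Q=P_{r_0,0}\prod_{k=1}^{k_*}P_{r_k,s_k}
\]
has degree $q$, and its zeros lie in $[0,T]$. On that interval,
\[
\log|Q(t)|\le\frac{2R}\pi\int_{s_{k_*}}^\infty\frac{\sqrt{(s-t)_+}}{s^2}\,ds
\le\min\Bigl\{\frac R{\sqrt t},\frac{4R}{\pi\sqrt{s_{k_*}}}\Bigr\}.
\]
Since $t_*=o(s_{k_*})$, we have $W_\kappa|Q|\le1$ for $n$ large. Because
$r_ks_k\ge b\eta-s_k$ and $\sum s_k\le T$, the leading coefficient of $Q$ is
at least $2^{-k_*-1}(4/T)^q\exp(k_*b\eta/T-1)$. Therefore
\[
\log\mm(W_\kappa)\le q\log\frac T4
-\frac{\eta\sqrt{1-\eta}}{|\log(1-\eta)|}\,\frac{R\log n}{2\pi\sqrt T}+C\sqrt n .
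\]
The first factor in the middle term tends to $1$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $\kappa>\kappa_+$ and $w=W_\kappa\ind_{[t_0,T]}$. Choose $\delta$ with
$\kappa_+\sqrt{1+\delta}<\kappa$. For $n$ large,
$w(t)\le1/\Sigma((1+\delta)\vartheta/t)$ on $[t_0,T]$. By \eqref{eq:modal} and
\eqref{eq:weighted},
\[
|v_1(T)|\le\frac{4n\Gamma}{\mm(w)}\int_{\D_\omega}|f|,\qquad
M_{I_n}\le\frac{2n\Gamma}{\mm(w)} .
\]
So \eqref{eq:higher} gives $\Cf(\D_\omega)\le e^{C\sqrt n}\Gamma/\mm(w)$.

Next let $\kappa=0$ or $0<\kappa<\kappa_-$. The solutions of
Proposition~\ref{prop:mask} satisfy
$\norm{y(T)}_2\ge|v_1(T)|\ge\frac56e^{-a\lambda_1T}\Gamma$. Optimizing over
$p$ gives $\Cf(\D_\omega)\ge e^{-C\sqrt n}\Gamma/\mm(W_\kappa)$. Both bounds
now follow from Lemma~\ref{lem:chebyshev}, since $\Lambda_*\asymp n$.
\end{proof}

In parts (i) of Theorems~\ref{thm:universal} and~\ref{thm:capacity}, we may
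assume that $n$ is large. Indeed, enlarging $K$, $B$ and $\ell$ by zeros adds
uncoupled components and changes no cost. By \eqref{eq:Ml}, we may also assume
that $M_\ell<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
(i) Apply \eqref{eq:extrapolation} with $J=(t_0,T)$, and then
\eqref{eq:weighted} and \eqref{eq:spectral}. This gives
\[
\int_0^T|f_1|\le Cn^2e^{Cn\sqrt{t_0}}\int_{t_0}^T|f_1|
\le Cn^2e^{Cn\sqrt{t_0}+C\sqrt{n/t_0}}\int_{\D_\omega}|f| .
\]
Both $n\sqrt{t_0}$ and $\sqrt{n/t_0}$ equal $n^{3/4}$. Since
$|\ell v_1(T)|\le M_\ell\int_0^T|f_1|$, the claim follows from
\eqref{eq:higher} and \eqref{eq:Ml}.

(ii) Here $\ell v_1(T)=e^{-a\lambda_1T}f_1(0)$, so $M_\ell\le Cn^2$ by
\eqref{eq:extrapolation} with $s=0$. Moreover,
$|f_1(t)|\le\norm{\phi_1}_{L^\infty}\norm{f(t)}_{L^1(\Omega)}$. Hence
\eqref{eq:higher}, with $\Omega$ in place of $\omega$, gives
$C_\ell(\D_\Omega)\le e^{C\sqrt n}$.

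By Proposition~\ref{prop:kappa}(i) below, we can fix $0<\kappa<\kappa_-$. Let
$p$ be the monic Chebyshev polynomial of degree $q$ for $[t_0,T]$. On
$[t_0,T]$ we have $|p|\le2e^{-cn^{3/4}}|p(0)|$. On $[0,t_0]$ we have
$|p|\le|p(0)|$ and $W_\kappa\le e^{-cn^{3/4}}$. The solution of
Proposition~\ref{prop:mask} therefore satisfies
\[
\int_{\D_\omega}|f|\le e^{C\sqrt n-cn^{3/4}}|p(0)|,\qquad
\norm{\ell y(T)}_2\ge e^{-a\lambda_1T}|g_p(0)|\ge c|p(0)| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
(i) Let $g$ be as in Proposition~\ref{prop:lifetime}(ii), and let $G$ be a
subset of positive measure of an interval $J$. The Tur\'an--Nazarov inequality
\cite{Nazarov}, combined with Chebyshev's inequality, gives
\begin{equation}\label{eq:nazarov}
\sup_J|g|\le\Bigl(\frac{C|J|}{|G|}\Bigr)^n\frac1{|J|}\int_G|g|
\end{equation}
with an absolute constant $C$. As in \cite{AEWZ,Zhu}, Fubini's theorem gives a
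set $\E$ of positive measure such that the sections $\D_t$, $t\in\E$, satisfy
\eqref{eq:spectral} with a common $N_0$. Take a density point $s_0\in(0,T)$ of
$\E$. Choose $r_0<T-s_0$ such that $\E_r=\E\cap(s_0+r/4,s_0+r/2)$ has measure
at least $r/8$ for $r\le r_0$. For $F\in V_\lambda$, \eqref{eq:nazarov} gives
\[
|F(s_0+r)|\le C^n\,\frac{e^{-a\lambda r/2}}r\int_{\E_r}|F|,\qquad0<r\le r_0 .
\]
Move the origin of time to $s_0$. Then Lemma~\ref{lem:absorb} applies on
$\E\cap(s_0,s_0+r_0)$, with $S(\Lambda)=N_0e^{N_0\sqrt\Lambda}$, $\theta=1/4$,
$c=a/4$ and $L$ a large multiple of $n$. It yields
\[
\int_{\E_{r_0}}\norm{f(t)}_2\,dt\le e^{C\sqrt n}\int_\D|f| .
\]
If $t\ge T-T\lambda_1/\lambda_j$ and $s\le T$, then
$e^{-a\lambda_jt}\le e^{a\lambda_1T}e^{-a\lambda_js}$. So \eqref{eq:window}
and \eqref{eq:nazarov} give $|\ell v_j(T)|\le C^nM_\ell\int_{\E_{r_0}}|f_j|$
for all $j\ge1$. Minkowski's inequality and \eqref{eq:Ml} prove (i).

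(ii) Let $p$ be a Fekete polynomial of degree $q$ for $\overline E$. Then
$p\in\mathcal P$ and $\max_{\overline E}|p|=\capa(\overline E)^qe^{o(n)}$; see
\cite[Section~5.5]{Ransford}. The datum $y_0=v^p\phi_1$ gives the lower bound.

For the upper bound, fix an interval $J=[s-2r,s]\subset E$. Put
$\Lambda_0=\lambda_1T/r$ and $\varepsilon_*=1/(\Lambda_0T)$. Let $E'$ be a
finite union of nondegenerate compact intervals with $J\subset E'\subset E$.
Each point of $E'$ is interior to the time interval of a cylinder contained in
$\D$. Applying \eqref{eq:late} on finitely many such cylinders, we get
\begin{equation}\label{eq:cover}
\int_{E'}\norm{f(t)}_2\,dt\le e^{C\sqrt n}\int_\D|f| .
\end{equation}
We claim that
\[
|v_j(T)|\le\frac{Cn^3\Gamma}{\mm(\ind_{E'})}\int_{E'}|f_j|,\qquad j\ge1 .
\]
For $\lambda_j\le\Lambda_0$ this follows from \eqref{eq:modal}, as
$\Gamma_{\lambda_j}\le\Gamma$. For $\lambda_j>\Lambda_0$, use
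$|v_j(T)|\le|v_j(s)|$, then \eqref{eq:window} and \eqref{eq:nikolskii} inside
$J$, and finally $M_{I_n}\le2n\Gamma/\mm(\ind_{E'})$. The claim,
\eqref{eq:cover} and \eqref{eq:szego} give
$\Cf(\D)\le e^{C\sqrt n}\Gamma\capa(E')^{-q}$. Since $\overline E\setminus E$
is finite, $\capa(E')$ can be taken arbitrarily close to $\capa(\overline E)$.
\end{proof}

It remains to study $\kappa_\pm$. Part (i) below adapts the heat kernel
argument used for the spectral constant in \cite{JL,Miller}. An open set has
the cone property if each of its points is the vertex of a cone contained in
it and congruent to a fixed finite cone.

\begin{proposition}\label{prop:kappa}
\textup{(i)} If $\omega$ is not dense in $\Omega$, then $\kappa_->0$.

\textup{(ii)} If $\Omega$ is a product of intervals and $\omega$ is an open
set with the cone property, then $\kappa_-=\kappa_+$.

\textup{(iii)} If $\Omega=(0,\pi)$ and $\omega=(0,x_0)$, then
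$\kappa_-=\kappa_+=2\log\cot(x_0/4)$.
\end{proposition}

\begin{proof}
Let $Z\ge0$ be bounded, with $Z\ge Z_0>0$ on a ball $U\subset\Omega$, and let
$\eta\Lambda\ge\lambda_1$. By the spectral inequality for $U$, the map
$u\mapsto\Pi_{\eta\Lambda}(Zu)$ is positive definite on
$\Ran\Pi_{\eta\Lambda}$, and there is $u\in\Ran\Pi_{\eta\Lambda}$ with
\begin{equation}\label{eq:moment}
\Pi_{\eta\Lambda}(Zu)=\phi_1,\qquad
\norm u_2\le Z_0^{-1}C_Ue^{C_U\sqrt{\eta\Lambda}} .
\end{equation}
The constant $C_U$ does not depend on $\eta$.

(i) Take $Z=\ind_U$, with $U$ at distance $r>0$ from $\omega$, and let
$s=r/(2\sqrt\Lambda)$. The function
$\Phi=e^{s\lambda_1}\Pi_\Lambda e^{s\Delta}(Zu)$ has the form $\phi_1-h$ with
$h\in\Ran(\Pi_\Lambda-\Pi_{\eta\Lambda})$. The Davies--Gaffney estimate
$\norm{\ind_\omega e^{s\Delta}\ind_U}\le e^{-r^2/(4s)}$ \cite{Davies} gives
\[
\norm\Phi_{L^1(\omega)}\le C\bigl(e^{-r^2/(4s)}+e^{-s\Lambda}\bigr)\norm u_2
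=2Ce^{-r\sqrt\Lambda/2}\norm u_2 .
\]
Letting $\Lambda\to\infty$ and then $\eta\to0$, we obtain $\kappa_-\ge r/2$.

(ii) Each $h\in\Ran\Pi_\Lambda$ is a combination of exponentials
$e^{i\xi\cdot x}$ with $|\xi|\le\sqrt\Lambda$. By \eqref{eq:spectral}, the
moduli of its coefficients sum to at most
$Ce^{C\sqrt\Lambda}\norm h_{L^1(\omega)}$. Hence a Taylor polynomial $Q$ of
degree $k\le C\sqrt\Lambda$ satisfies $|h-Q|\le\norm h_{L^1(\omega)}$ on
$\Omega$. Nikolskii's inequality on the cones gives
$\sup_\omega|Q|\le Ck^{2d}\norm Q_{L^1(\omega)}$. Thus
$\sup_\omega|h|\le C\Lambda^d\norm h_{L^1(\omega)}$.

Let $0<\kappa<\kappa_+$. By the last inequality, there are $\Lambda_0$, a real
$h\in\Ran\Pi_{\Lambda_0}$ and a ball $U$ such that $|h|\le1$ on $\omega$ and
$|h|\ge e^{\kappa\sqrt{\Lambda_0}}$ on $U$. Apply \eqref{eq:moment} with
\[
Z=h^{2j},\qquad
j=\bigl\lfloor(1-\sqrt\eta)\sqrt\Lambda/(2\sqrt{\Lambda_0})\bigr\rfloor .
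\]
Place a corner of $\Omega$ at the origin. Then $Zu$ is a trigonometric
polynomial, odd in each variable, whose frequencies have length at most
$2j\sqrt{\Lambda_0}+\sqrt{\eta\Lambda}\le\sqrt\Lambda$. So
$Zu\in\Ran\Pi_\Lambda$, and
\[
\mathfrak d_\eta(\Lambda)\le\norm{Zu}_{L^1(\omega)}
\le C\exp\bigl(-\kappa(1-\sqrt\eta)\sqrt\Lambda+C_U\sqrt{\eta\Lambda}\bigr).
\]
This gives $\kappa_-\ge\kappa$, and hence $\kappa_-\ge\kappa_+$.

(iii) The elements of $\Ran\Pi_\Lambda$ are $h(x)=Q(\cos x)\sin x$ with
$\deg Q\le k=\lfloor\sqrt\Lambda\rfloor-1$. Up to powers of $k$, the norms
$\norm h_2$ and $\norm h_{L^1(\omega)}$ are the maxima of $|Q|$ on $[-1,1]$
and on $[\cos x_0,1]$. The largest ratio of these maxima is attained by the
Chebyshev polynomial of the smaller interval. It equals $\cosh(k\kappa)$,
where $\cosh\kappa=(3+\cos x_0)/(1-\cos x_0)$, that is,
$\kappa=2\log\cot(x_0/4)$. Now use (ii).
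\end{proof}

\begin{example}
Consider the chain with $K_{k+1,k}=-K_{k,k+1}=1$, all other entries zero, and
$B=(1,0,\ldots,0)$. Then $\gamma=1$, and $K$ has the eigenvalues
$2i\cos(k\pi/(n+1))$. Let $\Omega=(0,\pi)$ and $\omega=(0,x_0)$, and fix
$\varepsilon$ with $0<2|\varepsilon|\le\min\{a/\sqrt3,1/T\}$. Then \eqref{H}
holds for all $n$, and
\[
\frac1n\tr A^{-1}\longrightarrow
\frac1\pi\int_0^\pi\frac{a\,ds}{a^2+4\varepsilon^2\cos^2s}
=\frac1{\sqrt{a^2+4\varepsilon^2}} .
\]
Put $\mathfrak s=2\sqrt{2/T}\,(a^2+4\varepsilon^2)^{-1/4}\log\cot(x_0/4)$.
Theorems~\ref{thm:observed} and~\ref{thm:full} give
\begin{align*}
C_B(\D_\omega)&=\exp\bigl((\mathfrak s+o(1))\sqrt n\bigr),\\
\Cf(\D_\omega)&=(n-1)!\Bigl(\frac4{|\varepsilon|T}\Bigr)^{n-1}
\exp\Bigl(\frac{\mathfrak s+o(1)}{2\pi}\sqrt n\log n\Bigr).
\end{align*}
\end{example}

\begin{example}
Let $\omega$ be open, and suppose that the sensor can run for a total time
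$2\tau<T$. One interval of length $2\tau$ has capacity $\tau/2$, while
$[0,\tau]\cup[T-\tau,T]$ has capacity $\sqrt{\tau(T-\tau)}/2$. Under the
hypotheses of Theorem~\ref{thm:capacity}(ii), observing in these two periods
instead of one divides the full-state cost by $(T/\tau-1)^{n/2}e^{o(n)}$.
\end{example}

\section{Minimum-norm null controls}\label{sec:control}

We finish with the dual problem. Let $\Q\subset\Omega\times(0,T)$ be
measurable with $|\Q|>0$, and consider
\[
\partial_tx=A^\top\Delta x+\ind_\Q B^\top u,\qquad
x|_{\partial\Omega}=0,\qquad x(0)=x^0 .
\]
Let $\mathfrak N(\Q)$ be the supremum, over $\norm{x^0}_2=1$, of the least
$L^\infty(\Q)$ norm of a control $u$ with $x(T)=0$.

\begin{corollary}
Let $\varepsilon\ne0$, and suppose that $B$ has rank $m$ and that the rows of
$B,BK,\ldots,BK^{n-1}$ span $\R^{1\times n}$. Then
\[
\mathfrak N(\D_\omega)\le e^{Cn^{3/4}}\mathfrak N(\D_\Omega),\qquad
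\mathfrak N(\Q)\le e^{Cn}\mathfrak N(\D_\Omega).
\]
Under \eqref{H}, the bounds of Theorem~\ref{thm:full} hold with
$\mathfrak N(\D_\omega)$ in place of $\Cf(\D_\omega)$.
Theorem~\ref{thm:capacity}\textup{(ii)} holds with $\Q$ and $\mathfrak N(\Q)$
in place of $\D$ and $\Cf(\D)$.
\end{corollary}

\begin{proof}
Under these assumptions, \cite[Theorem~5.1]{Zhu} states that
$\mathfrak N(\Q)=\Cf(\Q^\sharp)$, where $\Q^\sharp$ is the image of $\Q$ under
$t\mapsto T-t$. This reflection fixes $\D_\omega$ and $\D_\Omega$, and it
preserves the capacity of the time projection. Apply
Theorems~\ref{thm:full}--\ref{thm:capacity}.
\end{proof}

\end{document}
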